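# Bi-elastic Conditioning of Interval Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditioning formula computes the lower probability of $A$ given $B$ from the lower and upper probabilities $L,U$ of the events generated by $A$ and $B$. Assuming $L(B)>0$, but no regularity, we determine all formulas that take coherent lower probabilities on finite spaces to coherent ones, including formulas that combine several of them. The criterion extends Wallner's bi-elasticity. For a single coherent lower probability and $A\subseteq B$ we obtain three sharp bounds. The most precise formulas whose results always avoid sure loss are the mixtures of Dempster's rule and the geometric rule. The most precise formula whose results are always coherent is $L(A)/(L(A)+U(B\setminus A))$. If, in addition, conditioning in stages must be possible and agree with conditioning at once, then the best value is $L(A)$ itself, unless $B\setminus A$ is a null event.

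**Keywords**

interval probability, conditional probability, canonical and intuitive concept, Dempster's rule, coherence, bi-elastic functions

## 1 Introduction

Let $L$ be the lower bound of a coherent or F-probability, and let $U(\cdot)=1-L(\neg\,\cdot)$. Wallner [16] proved that $f\circ L$ is again such a bound if $f$ is *bi-elastic*. This means that $f\colon[0;1]\to[0;1]$ fixes $0$ and $1$, and that $f(x)/x$ and $(1-f(x))/(1-x)$ are non-decreasing. He ended by suggesting that results of this kind might clarify conditional interval probability, where two concepts compete and one of them does not preserve the F-property. We take up that problem.

For $A\subseteq B$ and $L(B)>0$ there are three standard candidates for the lower probability of $A$ given $B$:

$$G=\frac{L(A)}{L(B)},\qquad D=1-\frac{U(B\setminus A)}{U(B)},\qquad J=\frac{L(A)}{L(A)+U(B\setminus A)}. \tag{1}$$

Here $G$ is the geometric rule [14] and $D$ is Dempster's rule [6]. They correspond to the two quotients $L(A)/L(B)$ and $U(A)/U(B)$ of Weichselberger's *canonical concept* [17, 18]. His *intuitive concept* takes the envelope of the classical conditional probabilities. For 2-monotone $L$ on a finite space that envelope is $J$ (see [7, 11, 15]), but in general $J$ only bounds it from below. See [9] for a recent account of the debate.

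All three formulas preserve 2-monotonicity, so within that class closure cannot decide between them. For F-probabilities it does decide. We admit *every* function of the lower and upper probabilities of $A$, $B\setminus A$ and $B$ as a candidate, and prove the following.

| Requirement, for all F-probabilities on finite spaces | Most precise formulas |
|---|---|
| The result avoids sure loss (Theorem 1) | $\lambda G+(1-\lambda)D$, where $\lambda$ may depend on $L(B),U(B)$ |
| The result is coherent (Theorem 2) | $J$ |
| The result is coherent, and conditioning can be done in stages (Theorem 3) | $L(A)$ if $U(B\setminus A)>0$, and $1$ otherwise |

So each of the two concepts supplies the optimal formulas for one of the two levels of consistency in Weichselberger's theory. No agreement with classical conditioning is assumed. By the last line, such agreement is impossible once coherence and conditioning in stages are both required. Finally, Theorem 4 describes all formulas that preserve coherence, for any number of F-probabilities at once.

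The closest earlier results concern the case $B=\Omega$, in which nothing is conditioned. For one lower probability they are Wallner's theorem and the related work on star-shaped distortions by Kadane and Wasserman [12] and by Aouani and Chateauneuf [1]. For functions of several lower probabilities, necessary and sufficient conditions are due to Bronevich [3]. We do not claim these special cases of Theorem 4.

For conditioning, the results we know concern particular rules, or derive rules from axioms on preferences, as in [8]. That $G$ can destroy coherence is familiar from game theory [2]. That iterating $J$ loses information is also known [5, 7, 11]. De Campos, Lamata and Moral [4] studied $J$ for general set functions, including lower envelopes. We prove its closure from scratch but claim no priority for that half of Theorem 2. Our contribution is the classification and the bounds valid for all formulas.

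Section 2 fixes the language. Section 3 treats the R-property and Section 4 the F-property. The proof that $J$ is closed is postponed to Section 5, where it follows from the general theorem. Section 6 contains concluding remarks.

## 2 Basic Definitions

We use the terminology of [16, 17] and identify a field with its lower bound.

**Definition 1** Let $L\colon\mathcal A\to[0;1]$ be a set function on a measurable space $(\Omega;\mathcal A)$ that is *normed*, i.e. $L(\emptyset)=0$ and $L(\Omega)=1$. Its *structure* $\mathcal M(L)$ is the set of all probability measures $p\ge L$. Then $L$ is called

1. an *R-field*, if $\mathcal M(L)\neq\emptyset$,
2. an *F-field*, if moreover $L(A)=\inf_{p\in\mathcal M(L)}p(A)$ for all $A$,
3. an *$F_0$-field*, if moreover these infima are attained. □

On a finite space every subset is an event. There the R-property means avoiding sure loss, and the F- and $F_0$-properties both mean coherence [15]. The lower envelope of any non-empty set of probability measures is an F-field, and every F-field is monotone.

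**Definition 2** Let $L$ be an F-field, $L(B)>0$ and $A\subseteq B$. The *profile* of $A$ in $B$ is

$$d=(l,u,l^*,u^*,b,c)=\bigl(L(A),\,U(B\setminus A),\,L(B\setminus A),\,U(A),\,L(B),\,U(B)\bigr).$$

The set of all profiles is denoted by $\Pi$. □

The profile records exactly the values of $L$ on the algebra generated by $A$ and $B$. In this notation $G=l/b$, $D=1-u/c$ and $J=l/(l+u)$.

**Definition 3** Let $\Phi\colon\Pi^n\to[0;1]$. For F-fields $L_1,\dots,L_n$ on one space, with all $L_j(B)>0$, put

$$L^\Phi_B(A)=\Phi(d_1,\dots,d_n),\qquad A\subseteq B,$$

where $d_j$ is the profile of $A$ under $L_j$.

1. $\Phi$ is an *$n$-ary formula*, if $L^\Phi_B$ is always normed on $B$. For $n=1$ we simply say *formula*.
2. Such a $\Phi$ is *R-closed* (*F-closed*), if $L^\Phi_B$ is an R-field (F-field) on $B$ whenever the underlying space is finite. □

A pointwise larger formula gives narrower intervals, and in this sense it is more precise.

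For a profile $d$ put

$$y_d(m)=\max(l,\,m-u),\qquad H_d=\{(m,y)\mid b\le m\le c,\ \ y_d(m)\le y\le\min(u^*,\,m-l^*)\}.$$

The compact convex polygon $H_d$ contains $(p(B),p(A))$ for every $p\in\mathcal M(L)$. Hence the extreme values of $y$, $m-y$ and $m$ on $H_d$ are the six entries of $d$, and every $m\in[b;c]$ occurs. Points of $H_d$ with $m=b$, with $y=l$ and with $m-y=u$ show that

$$0\le l\le b\le l+u\le c. \tag{2}$$

We shall often specify a field by a set of measures on a finite set $B$, each of mass at most $1$. It is understood that one extra point carries the missing mass and that the lower envelope is taken. We say that the measures *generate* the field. If their pairs $(p(B),p(A))$ fill exactly $H_d$, then $A$ has profile $d$.

**Lemma 1** *Let $\Phi$ be an F-closed $n$-ary formula. Let $d,e\in\Pi^n$ have the same $b_j,c_j$, and mark the entries of $e$ by primes.*

1. *If $l_j\le l_j'$, $u_j\ge u_j'$, $l_j^*\ge l_j^{*\prime}$ and $u_j^*\le u_j^{*\prime}$ for all $j$, then $\Phi(d)\le\Phi(e)$. For this, closure on four-point spaces is enough.*
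2. *$\Phi$ does not depend on the $l_j^*,u_j^*$. Hence $\Phi(d)\le\Phi(e)$ as soon as $l_j\le l_j'$ and $u_j\ge u_j'$ for all $j$.* □

**Proof.** For 1.) take $B=\{1,2,3\}$. Generate $L_j$ by all measures $(y,\,y'-y,\,m-y')$ with $(m,y)\in H_{d_j}$, $(m,y')\in H_{e_j}$ and $y\le y'$. For each $m$, both endpoints of the section of $H_{d_j}$ are at most the corresponding endpoints for $H_{e_j}$. Thus every point of either polygon is used. So $\{1\}$ has the profiles $d$ and $\{1,2\}$ has the profiles $e$, and the claim follows from the monotonicity of $L^\Phi_B$.

For 2.) take $B=\{0,1,\dots,N\}$ with $N\ge2$. Generate $L_j$ by all measures with $(p(B),p(\{0\}))\in H_{d_j}$. Then $\{0\}$ has the profiles $d$, and each $\{0,i\}$ with $i\ge1$ has the profiles $d_j^+=(l_j,u_j,0,c_j,b_j,c_j)$. Choose $q\in\mathcal M(L^\Phi_B)$ with $q(\{0\})=\Phi(d)$, and $i\ge1$ with $q(\{i\})\le1/N$. Then

$$\Phi(d)\le\Phi(d^+)\le q(\{0,i\})\le\Phi(d)+1/N.$$

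As $N$ is arbitrary, $\Phi(d)=\Phi(d^+)$. □

It may seem restrictive to use one function for all events and all spaces. An argument modelled on McConway [13] shows that this follows from locality on a single infinite space. Condition (b) below is the analogue of condition (15) in [16].

**Lemma 2** *Fix $(\Omega;\mathcal A)$ and an event $B\ne\Omega$ containing infinitely many events. Suppose a rule assigns an F-field $L'$ on $B$ to each F-field $L$ with $L(B)>0$, such that for every event $A\subseteq B$:*

*(a) $L'(A)$ depends on $L$ only through the profile of $A$;*

*(b) $U(A)=0$ implies $U'(A)=0$.*

*Then the rule is given by an F-closed formula.* □

**Proof.** For $\emptyset\ne A\subsetneq B$ every profile can occur, so (a) defines a function $\Phi_A$ on $\Pi$. Let $A\subseteq A'$ be two such events. Realize a given profile by measures carried by three points, chosen in $A$, $B\setminus A'$ and $\neg B$. By (b), $U'(A'\setminus A)=0$, and so $L'(A)=L'(A')$. Thus $\Phi_A=\Phi_{A'}$.

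In a finite algebra with at least three atoms, any two non-trivial events are linked by a sequence of inclusions between non-trivial events. So all $\Phi_A$ equal one function $\Phi$. By (b), it also gives the correct values for $\emptyset$ and $B$.

Finally, any finite example can be copied into $\Omega$: split $B$ into finitely many cells, and use one point in each cell and one in $\neg B$. The restriction of $L'$ to the algebra of cells is an F-field. Hence $\Phi$ is F-closed. □

## 3 The Canonical Quotients and the R-property

We begin with the weaker requirement. It leads exactly to the two quotients of the canonical concept.

**Theorem 1** ***(First class of conditioning formulas)*** *A formula $\Phi$ is R-closed iff there are numbers $\lambda=\lambda(b,c)\in[0;1]$ with*

$$\Phi\le\lambda G+(1-\lambda)D. \tag{3}$$

*The right-hand sides of (3) are exactly the maximal R-closed formulas.* □

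**Proof.** Assume (3). Choose $p_-,p_+\in\mathcal M(L)$ with $p_-(B)=b$ and $p_+(B)=c$. Then $p_-(\cdot\mid B)\ge L^G_B$ and $p_+(\cdot\mid B)\ge L^D_B$. Their mixture with weights $\lambda$ and $1-\lambda$ lies in $\mathcal M(L^\Phi_B)$.

Conversely, let $\Phi$ be R-closed. Fix $b,c$ and profiles $d_1,\dots,d_N$ with these last two entries, repetitions being allowed. We claim that

$$\sum_i\Phi(d_i)\le\kappa:=\max\Bigl(\sum_iG(d_i),\ \sum_iD(d_i)\Bigr). \tag{4}$$

The sum

$$\sum_i\frac{y_{d_i}(m)}m=\sum_i\max\Bigl(\frac{l_i}m,\ 1-\frac{u_i}m\Bigr)$$

is a convex function of $1/m$. By (2) it equals $\sum_iG(d_i)$ at $m=b$ and $\sum_iD(d_i)$ at $m=c$. So it is at most $\kappa$ on $[b;c]$.

Let $k=\lceil\kappa\rceil+1$. Let $B$ be the set of all $z\in\{0,1\}^N$ with at most $k$ ones, and put $A_i=\{z\in B\mid z_i=1\}$. Generate a field by all measures $p$ on $B$ with $(p(B),p(A_i))\in H_{d_i}$ for every $i$.

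To see that $A_i$ has profile $d_i$, let $(m,y)\in H_{d_i}$. Put $x_i=y/m$, and $x_h=y_{d_h}(m)/m$ for $h\ne i$. Then $x$ lies in the polytope $\{x\in[0;1]^N\mid\sum_hx_h\le k\}$. Since $k$ is an integer, the vertices of this polytope are the elements of $B$. So $x$ is the mean of a probability on $B$. Multiplied by $m$, this probability is a generator with $(p(B),p(A_i))=(m,y)$.

Now take $q\in\mathcal M(L^\Phi_B)$. Each point of $B$ lies in at most $k$ of the $A_i$, so

$$\sum_i\Phi(d_i)\le\sum_iq(A_i)\le k\le\kappa+2.$$

Repeat every $d_i$ a total of $r$ times, divide by $r$ and let $r\to\infty$. This proves (4).

By (4), no rational convex combination of the points $(\Phi(d)-G(d),\,\Phi(d)-D(d))$, for fixed $b,c$, lies in the open positive quadrant. As the quadrant is open, no convex combination does. A separating line gives $\lambda\in[0;1]$ with (3).

It remains to compare the mixtures. If $b=c$, then $G=D$. Let $b<c$, and consider the field generated by the measures $(b,0)$ and $(b,c-b)$ on two points. The first point has $G=1>D$ and the second has $G=0<D$. So different values of $\lambda$ give incomparable formulas, and each mixture is maximal. □

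## 4 The Intuitive Formula and the F-property

Under the stronger requirement, the family of maximal formulas is replaced by a single greatest one.

**Theorem 2** ***(Second class of conditioning formulas)***

1. *$J$ is F-closed. Moreover, $L^J_B$ is an F-field for every F-field $L$ with $L(B)>0$ on an arbitrary measurable space.*
2. *Every F-closed formula satisfies $\Phi\le J$. More precisely, let $d\in\Pi$, and let $K\ge c/b$ and $M\ge1$ be integers. If a formula $\Phi$ yields F-fields on all spaces with at most $K+M+2$ points, then*

$$\Phi(d)\le J(d)+1/M. \qquad\square$$

**Proof.** For 1.) see Section 5. For 2.) put $m=l+u$. Let $B$ be the disjoint union of sets $Y$ and $Z$ with $|Y|=M$ and $|Z|=K+1$. Generate a field by

- the uniform measure of mass $m$ on $Y$, and
- for every $z\in Z$, the uniform measures of masses $b$ and $c$ on $Z\setminus\{z\}$.

By (2) we have $L(B)=b$, $U(B)=c$ and $c/K\le b\le m$. It follows that $Z$ and all the sets $Z\setminus\{z\}$ have the same profile $(0,m,0,c,b,c)$.

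Choose $q\in\mathcal M(L^\Phi_B)$ attaining the lower bound at $Z$. For every $z\in Z$,

$$q(Z)=L^\Phi_B(Z)=L^\Phi_B(Z\setminus\{z\})\le q(Z\setminus\{z\}).$$

Hence $q(Z)=0$.

Let $k=\lceil Ml/m\rceil$, and let $E$ consist of $Z$ and $k$ points of $Y$ of least $q$-mass. Then $q(E)\le k/M$. The profile of $E$ is

$$e=\bigl(\min(b,\,mk/M),\ m(1-k/M),\ 0,\ c,\ b,\ c\bigr).$$

Its first entry is at least $l$ and its second is at most $u$. By Lemma 1, 1.),

$$\Phi(d)\le\Phi(e)\le q(E)\le\frac kM\le\frac l{l+u}+\frac1M. \qquad\square$$

**Corollary 1**

1. *If $\Phi$ is F-closed, then $p(\cdot\mid B)\in\mathcal M(L^\Phi_B)$ for every $p\in\mathcal M(L)$.*
2. *No formula $(1-\varepsilon)J+\varepsilon(\lambda G+(1-\lambda)D)$ with $0<\varepsilon\le1$ and $\lambda\in[0;1]$ is F-closed.* □

**Proof.** For 1.) note that $p(A\mid B)\ge l/(l+u)$. For 2.) take a profile with $l>0$ and $b<l+u<c$, where both $G$ and $D$ exceed $J$. □

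So closure alone forces the result to contain every classical conditional probability, although Definition 3 does not mention them. The closure of $J$ itself cannot be explained by these conditional probabilities, as the next example shows.

**Example 1** Let $L$ be the lower envelope of $(\frac12,\frac12,0,0)$ and $(\frac14,\frac14,\frac14,\frac14)$ on $\{1,2,3,4\}$, a standard F-field that is not 2-monotone. The events $\{1,3\}$ and $\{2,3\}$ both have the precise probability $\frac12$. So for $A=\{1\}$ and $B=\{1,2\}$, every $p\in\mathcal M(L)$ has $p(A\mid B)=\frac12$. But $L^J_B(A)=\frac13$. □

Classical conditioning can be carried out in stages. We now ask how much precision remains if this property is kept.

**Definition 4** An F-closed formula $\Phi$ is *iterable*, if for every F-field $L$ on a finite space and all $C\subseteq B$ with $L(C)>0$ we have

$$L^\Phi_B(C)>0\qquad\text{and}\qquad (L^\Phi_B)^\Phi_C=L^\Phi_C. \qquad\square$$

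**Theorem 3** ***(Third class of conditioning formulas)*** *Put $W(d)=l$ if $u>0$, and $W(d)=1$ if $u=0$. Then $W$ is F-closed and iterable, and every iterable F-closed formula satisfies $\Phi\le W$.* □

**Proof.** First we show that $W$ is F-closed. Let $A\subseteq B$ have $u>0$. Choose $p\in\mathcal M(L)$ with $p(A)=l$, and $\omega\in B\setminus A$ with $U(\{\omega\})>0$. Move the mass $p(\neg B)$ to $\omega$. The resulting probability on $B$ dominates $L$, vanishes on all null events of $U$, and gives $A$ the value $l$. So it lies in $\mathcal M(L^W_B)$ and attains the bound at $A$. Taking $A=\emptyset$ shows that this structure is non-empty, and any of its members attains the bound $1$ when $u=0$.

Next, $L^W_B(C)\ge L(C)$. For $E\subseteq B$, the upper bound conjugate to $L^W_B$ is $0$ if $U(E)=0$, and otherwise it is $1-L(B\setminus E)\ge U(E)$. So the null events do not change. Hence conditioning on $C$, in one stage or in two, gives $A\subseteq C$ the value $1$ if $U(C\setminus A)=0$, and the value $L(A)$ otherwise. Thus $W$ is iterable.

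Now let $\Phi$ be iterable, and let $d$ be a profile with $u>0$. Then $l<1$. Put $C=\{a,a'\}$ and $\Omega=C\cup R_0$, where $R_0$ consists of $N$ further points. Let $L_0$ be the lower envelope of all probabilities with $(p(C),p(\{a\}))\in H_d$.

Remove the points of $R_0$ one at a time, giving $R_0\supset R_1\supset\dots\supset R_N=\emptyset$. Let $L_{j+1}$ arise from $L_j$ by conditioning on $B_{j+1}=C\cup R_{j+1}$ with $\Phi$. By iterability all these steps are defined, and $L_N(\{a\})=\Phi(d)$. We claim that

$$L_j(\{a\}\cup S)\le l\qquad\text{for all }S\subsetneq R_j. \tag{5}$$

For $j=0$ this holds because the mass of $R_0$ can be placed outside $S$. Assume (5) for $j$, and let $E=\{a\}\cup S$ with $S\subsetneq R_{j+1}$. Then $L_j(E)\le l$ and

$$U_j(B_{j+1}\setminus E)=1-L_j\bigl(E\cup(R_j\setminus R_{j+1})\bigr)\ge1-l.$$

Theorem 2, 2.) gives $L_{j+1}(E)\le l$, which proves (5).

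Put $v_j=U_j(\{a'\})$, so that $v_0=u>0$. By Theorem 2, 2.) and (5),

$$1-v_{j+1}=L_{j+1}(\{a\}\cup R_{j+1})\le\frac l{l+v_j}.$$

Thus $v_{j+1}>0$ and $1/v_{j+1}\le1+l/v_j$. By induction,

$$\frac1{1-\Phi(d)}=\frac1{v_N}\le\frac1{1-l}+\frac{l^N}u.$$

Letting $N\to\infty$ yields $\Phi(d)\le l$. □

Consider any event $E$ for which $E\cap B$ and $B\setminus E$ both have positive upper probability. Under an iterable formula the conditional interval of $E$ contains its prior interval $[L(E);U(E)]$, even when $L$ is a classical probability. In particular, no formula is F-closed, iterable and an extension of classical conditioning.

## 5 Generalized Bi-elastic Formulas

We now describe all F-closed formulas, of any arity. The starting point is the chord condition in Figure 1 of [16]. It says that $f$ is bi-elastic iff at each point it is touched from above by a convex function $\varphi\colon[0;1]\to[0;1]$ with $\varphi(0)=0$ and $\varphi(1)=1$.

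Under conditioning, $L(A)$ and $U(B\setminus A)$ may be attained by two different measures, and these may give $B$ different masses. So each field contributes two convex functions.

**Definition 5** A pair of masses $(m_1,m_2)$ is *admissible* for a profile $d$, if

$$b\le m_1\le l+u\le m_2\le c,$$

where $m_1=b$ is required in case $l=b$, and $m_2=c$ in case $u=0$.

An $n$-ary formula $\Phi$ is *bi-elastic*, if the following holds for every $d\in\Pi^n$ and all pairs $(m_{j1},m_{j2})$ admissible for the $d_j$. There are convex functions $\varphi_{ji}\colon[0;m_{ji}]\to[0;1]$ with $\varphi_{ji}(0)=0$ and $\sum_{j,i}\varphi_{ji}(m_{ji})=1$ such that

$$\Phi(e)\le\sum_{j=1}^n\sum_{i=1}^2\varphi_{ji}\bigl(y_{e_j}(m_{ji})\bigr) \tag{6}$$

for all $e\in\Pi^n$ with the same $b_j,c_j$ as $d$, with equality for $e=d$. □

Such functions $\varphi_{ji}$ are automatically non-decreasing. For $n=1$ and $b=c=1$ both masses equal $1$, and we recover Wallner's notion.

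**Theorem 4** ***(All F-closed formulas)*** *For an $n$-ary formula $\Phi$ the following are equivalent:*

1. *$\Phi$ is F-closed.*
2. *$\Phi$ is bi-elastic.*
3. *On every measurable space, $L^\Phi_B$ is an $F_0$-field whenever $L_1,\dots,L_n$ are $F_0$-fields with $L_j(B)>0$.* □

**Proof.** Clearly 3.) implies 1.).

*2.) implies 3.).* Fix $A\subseteq B$, with profiles $d$. Choose $p_{j1},p_{j2}\in\mathcal M(L_j)$ with

$$p_{j1}(A)=l_j,\qquad p_{j2}(B\setminus A)=u_j.$$

If $l_j=b_j$, we take for $p_{j1}$ a measure attaining $L_j(B)$. If $u_j=0$, we take for $p_{j2}$ a measure attaining $U_j(B)$. These choices satisfy the displayed equations. The masses $m_{ji}=p_{ji}(B)$ are then admissible. Every event $E\subseteq B$ with profiles $e$ satisfies

$$p_{ji}(E)\ge y_{e_j}(m_{ji}),\qquad\text{with equality for }E=A. \tag{7}$$

Take the functions $\varphi_{ji}$ of Definition 5. We reweight each $p_{ji}$ inside and outside $A$, as in equation (28) of [16]. Drop the indices for a moment and write $y=p(A)$. If $0<y<m$, define a measure on $B$ by

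$$q(E)=\frac{\varphi(y)}y\,p(E\cap A)+\frac{\varphi(m)-\varphi(y)}{m-y}\,p(E\setminus A).$$

By convexity the first coefficient is at most the second. Hence

$$q(E)\ge\max\Bigl(\frac{\varphi(y)}y\,p(E),\ \ \varphi(m)-\frac{\varphi(m)-\varphi(y)}{m-y}\,(m-p(E))\Bigr)\ge\varphi(p(E)),$$

because the two terms are the chords of $\varphi$ over $[0;y]$ and $[y;m]$. If $y\in\{0,m\}$, put $q(E)=\varphi(m)p(E)/m$. In both cases

$$q(B)=\varphi(m),\qquad q(A)=\varphi(p(A)),\qquad q(E)\ge\varphi(p(E)).$$

So $\sum_{j,i}q_{ji}$ is a probability on $B$. By (6) and (7) it dominates $L^\Phi_B$ and agrees with it at $A$.

*1.) implies 2.).* Fix $d$ and admissible masses, and put $a_{ji}=y_{d_j}(m_{ji})$. Thus $a_{j1}=l_j$ and $a_{j2}=m_{j2}-u_j$. Let $B$ be the disjoint union of blocks $C_{ji}$, $C'_{ji}$ and $Z$, each with $N$ points. Generate $L_j$ by

- the two measures $p_{ji}$ that spread the mass $a_{ji}$ uniformly over $C_{ji}$ and the mass $m_{ji}-a_{ji}$ uniformly over $C'_{ji}$,
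- the uniform measure of mass $b_j$ on $Z$, if $l_j<b_j$,
- the uniform measure of mass $c_j$ on $Z$, if $u_j>0$.

By admissibility, $L_j(B)=b_j$ and $U_j(B)=c_j$. The event $A=Z\cup\bigcup_{j,i}C_{ji}$ has $L_j(A)=l_j$ and $U_j(B\setminus A)=u_j$. So $L^\Phi_B(A)=\Phi(d)$ by Lemma 1, 2.). Choose $q\in\mathcal M(L^\Phi_B)$ with $q(A)=\Phi(d)$.

If $L_j$ has a generator on $Z$, then by (2) its mass exceeds $l_j$, and $u_j>0$. Therefore, for large $N$, removing one point of $Z$ from $A$ changes none of the numbers $l_j,u_j$. By Lemma 1, 2.) it does not change $L^\Phi_B$ either. So $q(A\setminus\{z\})\ge q(A)$ for all $z\in Z$, and $q(Z)=0$.

Permutations within the blocks preserve $A$ and all generators, hence also $L^\Phi_B$. Averaging over them, we may assume that $q$ is uniform on each block. Put $\alpha_{ji}=q(C_{ji})$ and $\beta_{ji}=q(C'_{ji})$. Then

$$\sum_{j,i}\alpha_{ji}=\Phi(d),\qquad\sum_{j,i}(\alpha_{ji}+\beta_{ji})=1. \tag{8}$$

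Let $e$ have the same $b_j,c_j$ as $d$, with entries marked by primes. Let $s_{ji},t_{ji}\in[0;1]$ satisfy

$$a_{ji}s_{ji}+(m_{ji}-a_{ji})t_{ji}=y_{e_j}(m_{ji}).$$

Form an event $E$ from $Z$, from $\lceil Ns_{ji}\rceil$ points of each $C_{ji}$, and from $\lceil Nt_{ji}\rceil$ points of each $C'_{ji}$. Every generator $p$ of $L_j$ has $p(E)\ge l'_j$ and $p(B\setminus E)\le u'_j$. For those on $Z$ this uses $l_j'\le b_j$. By Lemma 1, 2.),

$$\Phi(e)\le L^\Phi_B(E)\le q(E)\le\sum_{j,i}(\alpha_{ji}s_{ji}+\beta_{ji}t_{ji})+\frac1N. \tag{9}$$

The weights depend on $N$ but not on $e$. Let $N\to\infty$ along a subsequence on which they converge. The limits satisfy (8), and they satisfy the bound on $\Phi(e)$ in (9) without the term $1/N$. Using these limits, define

$$\varphi_{ji}(y)=\min\{\alpha_{ji}s+\beta_{ji}t\mid s,t\in[0;1],\ a_{ji}s+(m_{ji}-a_{ji})t=y\}.$$

These functions are convex, take values in $[0;1]$, vanish at $0$, and satisfy (6). Since $\varphi_{ji}(a_{ji})\le\alpha_{ji}$, equation (8) gives equality at $d$. Finally, apply (6) to the profiles of $B$ itself. Together with (8) this gives $1\le\sum_{j,i}\varphi_{ji}(m_{ji})\le1$. □

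We can now supply the missing part of Theorem 2.

**Proof of Theorem 2, 1.).** We verify that $J$ is bi-elastic. Fix $d$ and admissible $m_1,m_2$. Put $t=J(d)$, so that $(1-t)l=tu$. For $a\ge0$ let

$$\psi_a(y)=\frac{\min(y,a)}{m_2}+\frac{\max(y-a,0)}{m_1}.$$

This function is convex, and

$$\psi_a(y)\ge\frac a{m_2}+\frac{y-a}h\qquad\text{for all }h\in[m_1;m_2]. \tag{10}$$

Put $\varphi_1=(1-t)\psi_l$ and $\varphi_2=t\,\psi_{m_2-u}$. From $(1-t)l=tu$ we get

$$\varphi_1(l)+\varphi_2(m_2-u)=t,\qquad\varphi_1(m_1)+\varphi_2(m_2)=t+\frac{(1-t)(m_1-l)+tu}{m_1}=1.$$

Now let $e$ be a profile with the same $b,c$ and first entries $l',u'$. Put $y_i=y_e(m_i)$. Since $0\le y_2-y_1\le m_2-m_1$, the number $h=y_1+m_2-y_2$ lies in $[m_1;m_2]$. By (10),

$$\varphi_1(y_1)+\varphi_2(y_2)\ge t+\frac{(1-t)y_1-t(m_2-y_2)}h=\frac{y_1}{y_1+(m_2-y_2)}\ge\frac{l'}{l'+u'}.$$

The last step uses $y_1\ge l'$ and $m_2-y_2\le u'$. This is (6), so Theorem 4 applies to $J$.

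Finally, let $L$ be an F-field on an arbitrary space, and let $A\subseteq B$ have profile $d$. Choose $p_1,p_2\in\mathcal M(L)$ with $p_1(A)\le l+\varepsilon$ and $p_2(B\setminus A)\ge u-\varepsilon$. Then $\tilde L=\min(p_1,p_2)$ is an $F_0$-field with $\tilde L\ge L$, and hence $\tilde L^J_B\ge L^J_B$. By Theorem 4, some $q\in\mathcal M(\tilde L^J_B)\subseteq\mathcal M(L^J_B)$ has $q(A)=\tilde L^J_B(A)$. This value tends to $J(d)$ as $\varepsilon\to0$. □

For formulas that do not use $L(B)$ and $U(B)$, Wallner's functions of one variable reappear.

**Corollary 2** *Let $\Phi$ be a formula depending only on $l,u,l^*,u^*$.*

1. *If $\Phi$ is F-closed, then $\Phi=f_{l+u}(J)$ with bi-elastic functions $f_m$, $0<m\le1$.*
2. *If $\Phi$ extends classical conditioning, then it is F-closed iff $\Phi=J$.*
3. *If $\Phi$ is invariant under a common rescaling of its four arguments, then it is F-closed iff $\Phi=f\circ J$ for one bi-elastic function $f$.* □

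**Proof.** Let $\Phi$ be F-closed. By Lemma 1, 2.) we have $\Phi(d)=\Psi(l,u,c)$, where $\Psi(l,u,c)$ is the value of $\Phi$ at the four arguments $(l,u,0,c)$. For $u=0$ this value is $1$, since $d$ is then the profile of $B$.

Let $u>0$ and $l+u\le c'\le c\le\min(1,c'+u)$. The measures $(l,u)$, $(c',0)$ and $(c',c-c')$ on two points give the first point the profile $(l,u,0,c',l+u,c)$. Its value is $\Psi(l,u,c')$ by the hypothesis on $\Phi$, and $\Psi(l,u,c)$ by Lemma 1, 2.). Finitely many such steps show that $\Psi$ does not depend on $c$. So $\Phi=f_{l+u}(J)$ for certain functions $f_m$. Theorem 4, read at $b=c=m$, shows that they are bi-elastic. This proves 1.).

In 2.) all $f_m$ must be the identity, and in 3.) they must all coincide. The converse statements follow from Theorem 2, 1.) and from Wallner's theorem that bi-elastic functions preserve F-fields ([16], Theorem 1). □

## 6 Concluding Remarks

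Robust statistics in the tradition of Huber and Strassen [10] works with 2-monotone set functions, and [16] argues that F-probabilities are the more natural framework. Our results measure what this step costs when one conditions by formula. Among 2-monotone fields on finite spaces, $G$ and $D$ preserve the class, extend classical conditioning and can be applied in stages. Among F-fields no formula has all three properties. If closure is kept, $J$ is the most precise choice. If conditioning in stages is kept as well, $W$ is the most precise choice.

The restriction to formulas matters. A rule that inspects the whole structure, such as the intuitive concept in its exact form, can yield F-fields and be more precise than $J$, as Example 1 shows. By Lemma 2 and Theorem 2, in the setting of that lemma such a gain is possible for a rule preserving null events only if it consults events other than those generated by $A$ and $B$.

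Two cases have not been treated. We assumed $L(B)>0$ throughout. And on infinite spaces Theorem 4 covers $F_0$-fields, while fields with unattained bounds were handled only for $J$.
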